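\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{D_{\mathsf{KL}}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\title{Capacity Upper Bounds for the Pure-Loss Optical Channel with Arbitrary Transmitters and Bounded Quantum Detectors or Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that two classes of quantum receivers stay a positive distance below the capacity of the pure-loss optical channel, at every transmissivity in $(0,1)$ and every positive power. This holds uniformly in the block length and for every transmitter, including those that send non-classical or entangled light.
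The first class uses adaptive passive linear optics, coherent ancillas, and arbitrary destructive measurements on a bounded number of modes at a time. Its gap, which is not explicit, persists when a small linear number of non-classical ancillary modes and photons is added.
The second class reads the modes in order, in groups of bounded size, and keeps a quantum memory of dimension $d$. Its gap is explicit and at least of order $d^{-2}$.
Both statements fail without loss. The proofs carry the duality method used for the Poisson channel from photon counting to arbitrary measurements.
\end{abstract}

\section{Introduction}\label{sec:intro}

The pure-loss channel with \emph{transmissivity} $\eta$ mixes each input mode with the vacuum on a beam splitter, and so maps the coherent state $|x\rangle$ to $|\sqrt\eta\,x\rangle$.
A \emph{transmitter of power $\mu$} encodes a finitely-valued message $M$ into an arbitrary $n$-mode state $\rho_M$, with at most $n\mu$ photons reaching the receiver on average.
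If every measurement on the $n$ received modes is allowed, the capacity in nats per mode is~\cite{GGL04}
\[
g(\mu)=(1+\mu)\ln(1+\mu)-\mu\ln\mu .
\]
Coherent states and photon counting give the Discrete-Time Poisson (DTP) channel. Upper bounds on its capacity, such as those of Cheraghchi and Ribeiro~\cite{CR19,CR20}, quantify how much of $g(\mu)$ this simple equipment gives up.
They leave open what equipment would recover the rest.
When $\eta=1$ it is enough to improve the transmitter, since number states and photon counting attain $g(\mu)$~\cite{YO93}.
When $\eta<1$, the known capacity-achieving receivers (e.g.,~\cite{WGTL12}) perform quantum operations on unboundedly many modes.

We ask whether bounded quantum hardware at the receiver could suffice, given the best possible transmitter. We study two models. In both, the receiver performs finitely many steps, each with finitely many outcomes, and no bound is placed on these numbers. Each step may depend on all earlier outcomes, and $Y=(Y_1,Y_2,\dots)$ denotes the full record.
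\begin{itemize}
\item A \emph{$k$-local receiver} holds all received modes and any number of ancillas in coherent states, including the vacuum. In each step it applies a passive interferometer to all the modes it holds, performs an arbitrary joint measurement on $k$ of them, and discards those $k$ modes.
\item A \emph{$(k,d)$-streaming receiver} reads the modes in order, in consecutive groups of $k$. It applies an arbitrary quantum instrument to the current group and a $d$-dimensional quantum memory, and retains only the memory and the classical outcome.
\end{itemize}
A $k$-local receiver may split each mode into arbitrarily many weak copies and interfere them adaptively across the whole block. Its detectors may use squeezing, nonlinear optics or a quantum computer internally. A photon counter with any dark current is one possible detector for $k=1$.

\paragraph{Our contributions.}
For every $\eta\in(0,1)$, $\mu>0$ and fixed $k,d$, we show that neither class approaches $g(\mu)$, whatever the transmitter.
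Hence, for $\eta\in(0,1]$, each class attains the capacity if and only if $\eta=1$.
We also obtain two resource lower bounds. A $k$-local receiver that approaches the capacity needs non-classical ancillas with $\Omega(n)$ modes or $\Omega(n)$ photons. For fixed $k$, a streaming receiver that comes within $\eps$ of the capacity needs $\frac12\log_2(1/\eps)-O(1)$ qubits of memory.

\subsection{Previous work}\label{sec:prev}

\paragraph{Capacity upper bounds.}
The bounds of~\cite{CR19,CR20} for the DTP channel apply convex duality to the digamma distribution of~\cite{Che19}. The slack in the dual constraint, called the KL-gap, is $zE_1(z)$ at intensity $z$, where $E_1(z)=\int_1^\infty t^{-1}e^{-zt}dt$. Dark current is treated in~\cite{CR20} by changing the mass of this distribution at zero.

The closest results on larger classes of receivers assume coherent-state codewords.
Takeoka and Guha~\cite{TG14} showed that Gaussian receivers gain nothing over homodyne and heterodyne detection.
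Chung, Guha, and Zheng~\cite{CGZ17} studied photon counting with coherent feedback. Under simplifying assumptions, they showed that the low-power rate remains $\mu\ln(1/\mu)-\mu\ln\ln(1/\mu)+O(\mu)$. They conjectured the same for arbitrary passive processing, noting that $g(\mu)$ would then require a non-classical receiver.
Rosati, Mari, and Giovannetti~\cite{RMG17} showed that adaptive interferometers with destructive single-mode measurements do no better than separate single-mode measurements, provided that no ancilla interacts with several modes. They left open the case of such ancillas, which permit partial measurements, and observed that it had not been proved that joint decoding is necessary.

\paragraph{Other related results.}
Partial measurements can increase capacity for some ensembles~\cite{Sho04}. Achievable rates for joint measurements of bounded length are given in~\cite{CGZ16}, and the limits of optical feedback for three coherent states with a fixed prior are studied in~\cite{Three}.

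We use several known ideas. Lemma~\ref{lem:lines} is a form of Hirschman's three-lines inequality~\cite{Hir52}. The density $\omega$ below appears in universal recovery maps~\cite{JRSWW18} and multivariate trace inequalities~\cite{SBT17}. Allowing a relative-entropy perturbation in a converse, as in Theorem~\ref{thm:coherent}, is a standard change-of-measure device~\cite{TW20}. Lemma~\ref{lem:local} is a quantitative version of the beam-splitter characterization of coherent states~\cite{AFLP66}, proved in the spirit of stochastic localization~\cite{EM22}.

\subsection{Notation}
For complex vectors, $\langle a,b\rangle=a^*b$ and $|a|^2=\langle a,a\rangle$. A \emph{standard Gaussian} has independent circularly symmetric complex entries of variance $1$. We write $\KL$ for the Kullback-Leibler divergence and $S$ for the von Neumann entropy. The total photon number is $\hat N$, and $\hat N_x$ is its displaced version with vacuum $|x\rangle$. We fix
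\[
q=\frac{\mu}{1+\mu},\qquad \ell=\frac12\ln\frac1q,\qquad \kappa=q-1-\ln q,
\]
so that
\begin{equation}\label{eq:g}
g(\mu)-\ln(1+\mu)=2\ell\mu=\kappa\mu+q .
\end{equation}
We abbreviate ``plurisubharmonic'' to psh. The logarithm of the norm of a Hilbert-space-valued holomorphic function is psh.

\subsection{Organization}
Section~\ref{sec:main} states and proves the two bounds. Section~\ref{sec:comp} compares them with earlier results and describes their limits.

\section{The main results}\label{sec:main}

\begin{thm}\label{thm:local}
For every $\eta\in(0,1)$, $\mu>0$ and $k\geq1$ there is $c>0$ such that, for every $n$, every transmitter of power $\mu$ and every $k$-local receiver,
\[
I(M;Y)\leq n\,(g(\mu)-c).
\]
This remains true if the receiver also holds an arbitrary message-independent state on at most $cn$ further modes, with mean total photon number at most $cn$.
\end{thm}

\begin{thm}\label{thm:stream}
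Let $\eta\in(0,1)$, $\mu>0$ and
\[
B_0=\frac{300\,d^2(1+\mu)^2}{(1-\eta)\mu}.
\]
For every $n$, every transmitter of power $\mu$, every $(k,d)$-streaming receiver and every multiple $B\geq2$ of $k$,
\[
I(M;Y)\leq n\,g(\mu)-\frac12\Big\lfloor\frac nB\Big\rfloor\ln\frac B{B_0}+\ln d .
\]
\end{thm}

\begin{remark}
By Fano's inequality, both theorems bound the rates achievable with vanishing error. In Theorem~\ref{thm:stream} we may take $B$ to be $k$ (if $k\geq2$), or the least multiple of $k$ that is at least $8B_0$. Every rate achievable with streaming receivers is therefore at most
\begin{equation}\label{eq:rate}
g(\mu)-\max\left(\frac{\ln(k/B_0)}{2k},\ \frac1{k+8B_0}\right).
\end{equation}
\end{remark}

Both proofs use the following standard sequential form of the duality bound.

\begin{lem}\label{lem:duality}
Let $W$ be independent of $Y$ given $X$, and let $Q_t$ be a distribution determined by $(W,Y^{t-1})$. Then
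\[
I(X;Y)\leq I(X;W)+\sum_t\E\,\KL(P_{Y_t|X,Y^{t-1}}\|Q_t).
\]
\end{lem}
\begin{proof}
We have $I(X;Y)\leq I(X;W)+\sum_tI(X;Y_t|W,Y^{t-1})$. The $t$-th term in the statement exceeds the $t$-th term here by $\E\,\KL(P_{Y_t|W,Y^{t-1}}\|Q_t)\geq0$.
\end{proof}

For Theorem~\ref{thm:local} we first treat a received coherent state $|X\rangle$, and take $W=X+Z$ with $Z$ standard Gaussian. The term $I(X;W)$ is at most $n\ln(1+\mu)$. We construct two candidates for $Q_t$, and show that one of them always makes the sum fall short of $2\ell\mu n$ by $\Omega(n)$. We then reduce arbitrary transmitters to this case.

\subsection{The rotated distribution}

Let $\Theta$ be a real random variable with density
\[
\omega(\theta)=\frac{\pi}{2\ell\,(1+\cosh(\pi\theta/\ell))},
\]
and let $\zeta=\sqrt q\,e^{i\Theta}$. Our first candidate is the output distribution that the detector would have on input $|\zeta W\rangle$. It is analyzed with the following inequality.

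\begin{lem}\label{lem:lines}
Let $\Phi:\R\to\R$ be differentiable with $\Phi(0)=0$. Let $G:\CC\setminus\{0\}\to[0,\infty]$ be such that $u(z)=\Phi(\ln|z|^2)-G(z)$ is subharmonic. For $\alpha\in(0,1)$ and $x_\alpha=2\ell\alpha/(1-\alpha)$,
\begin{equation}\label{eq:lines1}
\frac{(1-\alpha)\sin\pi\alpha}{\pi\alpha}\,\E\big[G(\zeta)+G(e^{x_\alpha/2+i\Theta})\big]\leq\Phi(\ln q)+2\ell\,\frac{\Phi(x_\alpha)}{x_\alpha}+\frac{G(1)}\alpha .
\end{equation}
If $G(1)=0$, then
\begin{equation}\label{eq:lines2}
\E\,u(\zeta)\geq\Phi'(0)\ln q+\E\,G(e^{i\Theta}).
\end{equation}
\end{lem}
\begin{proof}
The function $u(e^\sigma)$ is subharmonic and bounded above on the strip $-\ell\leq\Re\sigma\leq x_\alpha/2$, whose width is $b=\ell/(1-\alpha)$. Its value $-G(1)$ at $\sigma=0$ is therefore at most its integral against harmonic measure. On the left and right boundary lines, this measure has masses $\alpha$ and $1-\alpha$, and densities
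\[
\frac{\sin\pi\alpha}{2b\,(\cosh(\pi\theta/b)\pm\cos\pi\alpha)}\geq\frac{(1-\alpha)\sin\pi\alpha}{\pi}\,\omega(\theta),\qquad\theta=\operatorname{Im}\sigma .
\]
Using $G\geq0$ and dividing by $\alpha$ gives~\eqref{eq:lines1}. For~\eqref{eq:lines2}, let $\alpha\to0$ and use Fatou's lemma and the lower semicontinuity of $G$.
\end{proof}

Consider a $k$-mode measurement $(\Pi_y)$, and write $p_b(y)=\langle b|\Pi_y|b\rangle$ for $b\in\CC^k$. Call $D:\CC^k\to[0,\infty]$ \emph{admissible} if $h(b)=|b|^2-D(b)$ is psh. The vector $e^{|b|^2/2}\,\Pi_y^{1/2}|b\rangle$ is holomorphic in $b$. Hence $D(b)=\KL(P\|p_b)$ is admissible for every distribution $P$ on the outcomes.

Let $D$ be admissible, let $a\in\CC^k$ satisfy $D(a)<\infty$, and let $\tau_1,\dots,\tau_k\geq0$. Put $\Xi_i=\sqrt{\tau_i}N_i$, where $N$ is standard Gaussian and independent of $\zeta$. We define the \emph{KL-gap}
\begin{equation}\label{eq:gap}
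\Delta=\kappa|a|^2+q\sum_i\tau_i-\E\,D(\zeta(a+\Xi))=\E\,h(\zeta a+\sqrt q\,\Xi)-(1+\ln q)|a|^2 .
\end{equation}
By the sub-mean-value property of $h$, deleting coordinates of $\Xi$ can only decrease the last expression. Delete all of them and apply~\eqref{eq:lines1} with $\Phi(x)=|a|^2(e^x-1)$, $G(z)=D(za)$ and $\alpha$ small. This shows that for every $\delta'>0$ there is $C_{\delta'}$, depending only on $\delta'$ and $q$, with
\begin{equation}\label{eq:weak}
\Delta\geq-\delta'|a|^2-C_{\delta'}D(a).
\end{equation}

\begin{remark}
Take $k=1$, a photon counter, $P=p_a$ and $z=|a|^2/\tau_1$. The identity $\E\ln|\sqrt z+N|^2=\ln z+E_1(z)$~\cite{LM03} gives $\Delta=\tau_1\,zE_1(z)$. For $\tau_1=1$ this is exactly the KL-gap of the digamma distribution, which is small only when $z$ is very small or very large. The next lemma extends this property to every measurement.
\end{remark}

\subsection{Positivity of the KL-gap}

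With the notation of~\eqref{eq:gap}, let
\[
s=|a|^2+\sum_i\tau_i,\qquad m=\sum_i\min(|a_i|^2,\tau_i).
\]

\begin{lem}\label{lem:strict}
For every $\delta>0$ there is $c_1=c_1(\delta,q,k)>0$ such that $m\geq\delta s$ and $D(a)\leq c_1s$ imply $\Delta\geq c_1s$.
\end{lem}

We use a standard compactness theorem~\cite[Sections 3.2 and 4.1]{Hor94}. Suppose that psh functions $H_j$ on $\CC^2$ are locally uniformly bounded above, and bounded below at one point. Then a subsequence converges in $L^1_{\rm loc}$ to a psh function $H$. Along it, $\limsup H_j\leq H$ pointwise, and $\int H_j\,d\sigma\to\int H\,d\sigma$ for every compactly supported positive measure $\sigma$ with continuous Newtonian potential. Measures with bounded density on a compact piece of a smooth real hypersurface have this property.

\begin{proof}
The case $s=0$ is trivial. Otherwise we may assume $s=1$, since $D(b)\mapsto D(rb)/r^2$ preserves admissibility. Suppose that the lemma fails. Then there are instances, indexed by $j$, with $m_j\geq\delta$, $D_j(a_j)\leq1/j$ and $\Delta_j<1/j$.

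\emph{Step 1: a limiting function.}
Choose a coordinate $i$ that contributes at least $\delta/k$ to $m_j$. Let $v_j$ be the vector of length $\sqrt{\tau_{j,i}}$ along this coordinate whose phase makes $\langle a_j,v_j\rangle\geq\delta/k$. Put $H_j(z,w)=h_j(za_j+wv_j)$. Deleting the other noise coordinates gives, for a scalar standard Gaussian $N$,
\[
\E\,H_j(\zeta,\sqrt qN)\leq(1+\ln q)|a_j|^2+1/j .
\]
Pass to a subsequence with $a_j\to a$, $v_j\to v$ and $H_j\to H$. Then
\[
H(z,w)\leq|za+wv|^2,\qquad H(1,0)=|a|^2,\qquad\gamma:=\langle a,v\rangle>0 .
\]
For every $R$, the expectations restricted to $|N|\leq R$ converge. The contribution of $|N|>R$ is at least $e^{-R^2}\E H_j(\zeta,0)$, and $\E H_j(\zeta,0)$ is bounded below by~\eqref{eq:weak} with $\Xi=0$. Letting $R\to\infty$, we get $\E H(\zeta,\sqrt qN)\leq(1+\ln q)|a|^2$.

On the other hand, \eqref{eq:lines2} with $G(z)=|za|^2-H(z,0)$ gives
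\[
\E H(\zeta,\sqrt qN)\geq\E H(\zeta,0)\geq(1+\ln q)|a|^2+\E\,G(e^{i\Theta}).
\]
So both inequalities are equalities and $\E\,G(e^{i\Theta})=0$. As $G$ is nonnegative and lower semicontinuous,
\begin{equation}\label{eq:contact}
H(z,0)=|a|^2\quad\text{whenever }|z|=1 .
\end{equation}

\emph{Step 2: $H(z,\cdot)$ is harmonic for $|z|=1$.}
Let $\bar H(z,w)=\frac1{2\pi}\int_0^{2\pi}H(z,we^{i\phi})\,d\phi$. This function is psh, depends on $w$ only through $|w|$, is nondecreasing in $|w|$, and is at most $|z|^2+|w|^2$. The first equality above shows that, for almost every $z$ on the circle $|z|=\sqrt q$, we have $\bar H(z,w)=H(z,0)\leq1$ for all $w$.

Fix $w$ and an integer $r\geq1$. The subharmonic function $z\mapsto\bar H(z,wz^{-r})$ is at most $1$ almost everywhere on $|z|=\sqrt q$, and at most $4+4^{-r}|w|^2$ on $|z|=2$. Hence $\bar H(z,w)\leq4+4^{-r}|w|^2$ on $|z|=1$. Letting $r\to\infty$, we see that for $|z|=1$ the subharmonic function $\bar H(z,\cdot)$ is bounded above on $\CC$, and so is constant. By Jensen's formula, $H(z,\cdot)$ is harmonic.

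\emph{Step 3: a contradiction.}
For $|z|=1$, the smooth function $w\mapsto|za+wv|^2-H(z,w)$ is nonnegative, and it vanishes at $0$ by~\eqref{eq:contact}. The linear term of $H(z,\cdot)$ is therefore $2\gamma\Re(\bar zw)$, and
\[
\frac1{2\pi}\int_0^{2\pi}H(z,we^{i\phi})(1+\cos\phi)\,d\phi=|a|^2+\gamma\Re(\bar zw).
\]
Choose $z_0$ with $|z_0|=\sqrt q$ and $H(z_0,0)>-\infty$. For $t>0$, the function
\[
\Psi(z)=\frac1{2\pi}\int_0^{2\pi}H\big(z,t(z_0-z)e^{i\phi}\big)(1+\cos\phi)\,d\phi
\]
is subharmonic, and is at most $|a|^2-t\gamma(1-\sqrt q)$ on the unit circle. By the maximum principle, the same bound holds for $\Psi(z_0)=H(z_0,0)$. This is impossible for large $t$.
\end{proof}

\subsection{The modified thermal distribution}

When $m$ is small we need another candidate. In analogy with the modified digamma distribution of~\cite{CR20}, we change the weight of the vacuum in a thermal state and renormalize.

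\begin{lem}\label{lem:modified}
For every $k$-mode measurement, $\hat a\in\CC^k$ and $\beta>0$, there is a distribution $Q$ such that, for all $a\in\CC^k$ and all distributions $P$,
\[
\KL(P\|Q)\leq2\KL(P\|p_a)+2^{k+4}\big(\beta+|a-\hat a|^4/\beta\big).
\]
\end{lem}
\begin{proof}
After displacing the measurement, we may assume $\hat a=0$. Put $x=|a|^2$. Let $Q_1$ be the output distribution on the thermal state $2^{-k-\hat N}$, and let $Q'=p_0+\beta Q_1$ and $Q=Q'/(1+\beta)$.

Let $|v\rangle=|a\rangle-|0\rangle$ and $r(y)=\langle v|\Pi_y|v\rangle$. Then $\sum_yr(y)=2(1-e^{-x/2})\leq x$. By Cauchy-Schwarz,
\[
r\leq\langle v|2^{k+\hat N}|v\rangle\,Q_1=2^k(e^x-2e^{-x/2}+1)\,Q_1\leq2^{k+1}xe^xQ_1 .
\]
Since $|\sqrt{p_a}-\sqrt{p_0}|\leq\sqrt r$, we have $(p_a-p_0)^2\leq8rp_0+2r^2$. Therefore
\[
\sum_y\frac{p_a^2}{Q'}=1-\beta+\sum_y\frac{(p_a-Q')^2}{Q'}\leq1+\beta+2\sum_y\frac{(p_a-p_0)^2}{Q'}\leq1+\beta+16x+\frac{2^{k+3}x^2e^x}{\beta}.
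\]
Using $2x\leq\beta+x^2/\beta$, it follows that
\[
\ln\sum_y\frac{p_a^2}Q\leq2\beta+17x+\frac{2^{k+3}x^2}{\beta}\leq2^{k+4}\Big(\beta+\frac{x^2}\beta\Big).
\]
Finally, $\KL(P\|Q)=\KL(P\|p_a)+\E_P\ln(p_a/Q)$. By the Donsker-Varadhan inequality, the last term is at most $\KL(P\|p_a)+\ln\sum_yp_a^2/Q$.
\end{proof}

\subsection{A robust bound for coherent states}

Let $L_x$ be the distribution of the record of a $k$-local receiver on the received state $|x\rangle$, where $x\in\CC^n$. On this input, the unmeasured modes remain in a product of coherent states. The amplitude at the $t$-th detector is $V_tx$ plus a known displacement, where the $k\times n$ matrix $V_t$ is determined by $Y^{t-1}$. Along every record the interferometers compose to a unitary matrix, so
\begin{equation}\label{eq:taps}
\sum_tV_t^*V_t\preceq I_n .
\end{equation}
We absorb the displacement and a $k$-mode passive unitary into each measurement. We may then assume that $V_tV_t^*=\operatorname{diag}(\tau_{t,1},\dots,\tau_{t,k})$, and that under $L_x$ the outcome $Y_t$ has conditional distribution $p_{t,V_tx}$. Put $\tau_t=\sum_i\tau_{t,i}$. By~\eqref{eq:taps}, $\sum_t\tau_t\leq n$ and $\sum_t|V_tx|^2\leq|x|^2$.

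\begin{thm}\label{thm:coherent}
For every $\mu>0$ and $k$ there is $\eps>0$ with the following property. For every $n$, every $k$-local receiver, and every joint distribution of $(X,Y)$ with
\[
\E|X|^2\leq n(\mu+\eps)\qquad\text{and}\qquad\E\,\KL(P_{Y|X}\|L_X)\leq\eps n,
\]
we have $I(X;Y)\leq n(g(\mu)-\eps)$.
\end{thm}
\begin{proof}
Assume $\eps\leq1$. Let $W=X+Z$, with $Z$ standard Gaussian and independent of $(X,Y)$. Then $I(X;W)\leq n\ln(1+\mu+\eps)$. Put
\[
a_t=V_tX,\qquad D_t(b)=\KL(P_{Y_t|X,Y^{t-1}}\|p_{t,b}).
\]
The chain rule gives $\sum_t\E D_t(a_t)\leq\eps n$. Given $(X,Y^{t-1})$, the vector $V_tW$ is distributed as $a_t+\Xi$ in~\eqref{eq:gap}. Let $\Delta_t$, $s_t$ and $m_t$ be the corresponding quantities, and put $\bar m=\frac1n\sum_t\E m_t$. We split according to whether $\bar m$ exceeds a constant $\delta_0=\delta_0(\mu,k)$, which is chosen in the first case.

\emph{Case 1: $\bar m\leq\delta_0$.}
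For $\xi\in\CC$ and $K\geq1$, let $\hat\xi=\xi+N$ if $|\xi+N|>K+1$, and $\hat\xi=0$ otherwise. We always have $|\hat\xi-\xi|\leq K+1+|N|$. Also, $\hat\xi=0$ when $|\xi|\leq1$ and $|N|\leq K$. Thus
\[
\E|\hat\xi-\xi|^4\leq C_K\min(1,|\xi|^2)+o_K ,
\]
where $C_K$ and $o_K$ depend only on $K$, and $o_K\to0$ as $K\to\infty$.

Apply this rule to each $(V_tW)_i/\sqrt{\tau_{t,i}}$ and rescale, using the estimate $0$ when $\tau_{t,i}=0$. This gives an estimate $\hat a_t$ of $a_t$ that is determined by $(W,Y^{t-1})$. By Cauchy-Schwarz,
\[
\E\big[|\hat a_t-a_t|^4\,\big|\,X,Y^{t-1}\big]\leq\tau_t\,(C_Km_t+o_K\tau_t).
\]
Take $Q_t$ from Lemma~\ref{lem:modified} with center $\hat a_t$ and $\beta=\beta_0\tau_t$, or $Q_t=p_{t,0}$ if $\tau_t=0$. Lemma~\ref{lem:duality} gives
\[
\frac{I(X;Y)}n\leq\ln(1+\mu+\eps)+2\eps+2^{k+4}\Big(\beta_0+\frac{C_K\delta_0+o_K}{\beta_0}\Big).
\]
Choose $\beta_0$, then $K$, then $\delta_0$, so that the last term is at most $\ell\mu$. By~\eqref{eq:g}, the right side is at most $g(\mu)-\eps$ for small $\eps$.

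\emph{Case 2: $\bar m>\delta_0$.}
Apply Lemma~\ref{lem:duality} with $Q_t=p_{t,\zeta V_tW}$, and average over $\zeta$. By~\eqref{eq:gap} and~\eqref{eq:g},
\begin{equation}\label{eq:case2}
I(X;Y)\leq n\big(g(\mu)+(1+\kappa)\eps\big)-\sum_t\E\Delta_t .
\end{equation}
Note that $m_t\leq s_t$ and $\sum_t\E s_t\leq(2+\mu)n$. Let $\delta=\delta_0/(4+2\mu)$, and let $c_1$ be given by Lemma~\ref{lem:strict}. Call step $t$ \emph{good} if $m_t\geq\delta s_t$ and $D_t(a_t)\leq c_1s_t$.

Steps that violate the first condition contribute at most $\delta_0n/2$ to $\sum_t\E m_t$. Steps that violate the second contribute at most $\eps n/c_1$. If $\eps\leq c_1\delta_0/4$, the good steps therefore contribute at least $\delta_0n/4$ to $\sum_t\E s_t$. Using Lemma~\ref{lem:strict} on the good steps and~\eqref{eq:weak} on the others, we obtain
\[
\sum_t\E\Delta_t\geq n\big(c_1\delta_0/4-(1+\mu)\delta'-C_{\delta'}\eps\big).
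\]
Choosing first $\delta'$ and then $\eps$ small enough, the claim follows from~\eqref{eq:case2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

The loss in the channel enters through the next lemma. It says that an output of small entropy is a mixture of states, each of which differs from some coherent state by few photons.

\begin{lem}\label{lem:local}
Let $\sigma$ be the output of $n$ uses of the channel with $\eta\in(0,1)$, on an input of finite mean photon number. Then there are a random variable $U$, states $\sigma_U$ with $\E\sigma_U=\sigma$, and vectors $x_U\in\CC^n$ with $\E|x_U|^2\leq\tr\sigma\hat N$, such that $e=\E\tr(\sigma_U\hat N_{x_U})$ satisfies
\[
\frac{e^2}{n+e}\leq\frac\eta{1-\eta}\,S(\sigma).
\]
\end{lem}
\begin{proof}
Let $U$ and $T$ be the outcomes of heterodyne detection on the environment and on the output, respectively. Let $\sigma_U$ be the conditional output state, and let $x_U=\E[T|U]$. The second moments of heterodyne detection give $\E|T-x_U|^2=n+e$ and $\E|x_U|^2+e=\tr\sigma\hat N$. By Holevo's bound, $I(U;T)\leq S(\sigma)$.

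Heterodyne detection commutes with the beam splitter. We may therefore write
\[
T=\sqrt\eta\,A+\sqrt{1-\eta}\,N,\qquad U=\sqrt{1-\eta}\,A-\sqrt\eta\,N,
\]
where $A$ is a heterodyne outcome for the input and $N$ is an independent standard Gaussian.

For $\gamma>0$, let $U_\gamma=U+Z/\sqrt\gamma$, where $Z$ is a further independent standard Gaussian. Put $\tilde T=T-\E[T|U_\gamma]$, and write $\E|\tilde T|^2=n+e_\gamma$, so that $e_\gamma\geq e$. The Gaussian vector
\[
N'=N+\sqrt{\eta\gamma}\,Z=\sqrt{1-\eta}\,T-\sqrt\eta\,(1+\gamma)U+\sqrt\eta\,\gamma U_\gamma
\]
is independent of $(A,U_\gamma)$. Hence $\E\langle N',\tilde T\rangle=\E\langle N',T\rangle=n\sqrt{1-\eta}$. Substituting the second expression for $N'$ gives
\[
\E\langle U,\tilde T\rangle=\sqrt{\frac{1-\eta}\eta}\;\frac{e_\gamma}{1+\gamma}.
\]
The left side is unchanged if $U$ is replaced by $J_\gamma=\E[U|U_\gamma,T]-\E[U|U_\gamma]$. The I-MMSE identity~\cite{GSV05} states that $\frac{d}{d\gamma}I(U;U_\gamma)=\E|U-\E[U|U_\gamma]|^2$. Subtracting the same identity conditioned on $T$ gives $\frac d{d\gamma}I(T;U_\gamma)=\E|J_\gamma|^2$. By data processing and Cauchy-Schwarz,
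\[
I(U;T)\geq\int_0^\infty\E|J_\gamma|^2d\gamma\geq\frac{1-\eta}\eta\int_0^\infty\frac{e_\gamma^2}{n+e_\gamma}\,\frac{d\gamma}{(1+\gamma)^2}\geq\frac{1-\eta}\eta\,\frac{e^2}{n+e}.\qedhere
\]
\end{proof}

We now prove Theorem~\ref{thm:local}. Let $\eps$ be given by Theorem~\ref{thm:coherent}. Suppose that $I(M;Y)>n(g(\mu)-c)$, where $c$ is small in terms of $\eta$, $\mu$ and $\eps$. We count the non-coherent ancillas as received modes, so that the receiver is $k$-local on $n'\leq(1+c)n$ modes.

Let $\sigma_M$ be the channel output. Since $S(\E\sigma_M)\leq ng(\mu)$, Holevo's bound gives $\E S(\sigma_M)<cn$. Apply Lemma~\ref{lem:local} for each value of $M$, use the convexity of $e\mapsto e^2/(n+e)$, and pad each vector $x_U$ with zeros on the ancillas. Writing $F=(M,U)$, the state of the $n'$ modes given $F$ is a state $\sigma_F$, with an associated vector $x_F$, such that
\[
\E|x_F|^2\leq n\mu,\qquad\E\tr(\sigma_F\hat N_{x_F})\leq\nu n'.
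\]
Here $\nu=\nu(c,\eta)>0$ tends to $0$ with $c$.

Let $\vartheta_x=(1+\nu)^{-n'}\big(\frac\nu{1+\nu}\big)^{\hat N_x}$. This is the mixture of coherent states whose amplitude has the Gaussian distribution $\Gamma_x$ with mean $x$ and covariance $\nu I$. We have $-\E\tr(\sigma_F\ln\vartheta_{x_F})\leq n'g(\nu)$.

Given $F$, define a reference distribution $R$ for a pair $(X,Y)$ by drawing $X\sim\Gamma_{x_F}$ and then $Y\sim L_X$. Thus $R_{Y|F}$ is the output distribution of the receiver on $\vartheta_{x_F}$. Monotonicity of quantum relative entropy gives $\E\,\KL(P_{Y|F}\|R_{Y|F})\leq n'g(\nu)$.

Extend the true distribution of $(F,Y)$ by drawing $X$ from $R_{X|F,Y}$. This leaves the divergence unchanged, so the chain rule gives
\begin{equation}\label{eq:three}
\E\,\KL(P_{X|F}\|\Gamma_{x_F})+I(F;Y|X)+\E\,\KL(P_{Y|X}\|L_X)\leq n'g(\nu).
\end{equation}
The bound on the first term and the Donsker-Varadhan inequality imply
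\[
\E|X-x_F|^2\leq2\nu\,(g(\nu)+\ln2)\,n'.
\]
For small $c$, we therefore have $\E|X|^2\leq n'(\mu+\eps)$ and $g(\nu)\leq\eps/2$. By the bound on the third term of~\eqref{eq:three}, Theorem~\ref{thm:coherent} applies to $(X,Y)$. Using also the second term,
\[
I(M;Y)\leq I(F;Y)\leq I(X;Y)+I(F;Y|X)\leq(1+c)\,n\,(g(\mu)-\eps/2).
\]
For small $c$ this is less than $n(g(\mu)-c)$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:stream}}

We cut the stream into blocks of $B$ modes. In each block we use a reference state that gives weight proportional to $q^j/\sqrt{j+1}$ to every $j$-photon state. This is the decay of the digamma distribution, now applied to the total photon number of a block.

We may assume that the input states have bounded photon number. Indeed, replacing the part above a cutoff by the vacuum does not increase the power, and $I(M;Y)$ is continuous in trace norm.

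\emph{Photon statistics after loss.}
The total photon number at the output of the channel is a mixture of binomial variables with parameter $\eta$. We claim that it equals $j$ with probability at most
\[
w_j=\frac{\pi}{\sqrt{8(1-\eta)(j+1)}} .
\]
This is trivial for $j=0$. For $j\geq1$, the map $K\mapsto\binom Kj\eta^{j+1}(1-\eta)^{K-j}$ is a negative binomial distribution on $K\geq j$. Fourier inversion gives
\[
\binom Kj\eta^j(1-\eta)^{K-j}\leq\frac1{2\pi\eta}\int_{-\pi}^\pi\Big(1+\frac{4(1-\eta)}{\eta^2}\sin^2\frac t2\Big)^{-\frac{j+1}2}dt\leq\frac1{4\sqrt{1-\eta}}\int_\R\frac{dv}{1+\frac{j+1}2v^2}=w_j ,
\]
where we used $|\sin(t/2)|\geq|t|/\pi$ and Bernoulli's inequality.

Let $\Lambda=\tr(q^{\hat N}w_{\hat N})$ on $B$ modes. Then $\Lambda=(1+\mu)^B\,\E w_J$, where $J$ has generating function $\E z^J=(1+\mu(1-z))^{-B}$. Integrating over $z\in[0,1]$ gives $\E\frac1{J+1}\leq\frac1{\mu(B-1)}\leq\frac2{\mu B}$. By Jensen's inequality,
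\begin{equation}\label{eq:norm}
\Lambda\leq\frac{\pi\,(1+\mu)^B}{2\sqrt{(1-\eta)\mu B}} .
\end{equation}

\emph{One block.}
Condition on $M$ and on the outcomes of earlier blocks. Let $\rho$ be the joint state of the memory and the current block, which may be entangled. The steps within the block amount to a measurement $(\Pi_y)$ on $\rho$, determined by the earlier outcomes alone. Put $P(y)=\tr(\Pi_y\rho)$.

Let $\hat N$ count the photons in the block, let $E_j$ be its spectral projections, and let $\bar N=\tr(\rho\hat N)$. Loss on this block commutes with all operations on earlier modes, so the claim above gives $\tr(\rho E_j)\leq w_j$. The function
\[
u(z)=\sum_{y:P(y)>0}P(y)\ln\frac{\tr(\Pi_y\,z^{\hat N}\rho\,\bar z^{\hat N})}{P(y)}
\]
is subharmonic and satisfies $u(1)=0$. By Jensen's inequality, $u(z)\leq\Phi(\ln|z|^2)$ with $\Phi(x)=\ln\tr(\rho\,e^{x\hat N})$. Therefore~\eqref{eq:lines2} gives $\E u(\zeta)\geq\bar N\ln q$. By concavity of the logarithm,
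\begin{equation}\label{eq:block}
\sum_yP(y)\ln\frac{P(y)}{\tr(\Pi_y\tilde\rho)}\leq2\ell\bar N,\qquad\text{where }\tilde\rho=\E\big[\zeta^{\hat N}\rho\,\bar\zeta^{\hat N}\big].
\end{equation}

Since $\omega$ is unimodal, the density of $\Theta\bmod2\pi$ relative to the uniform distribution is at most
\[
1+2\pi\omega(0)=1+\frac{\pi^2}{\ln(1/q)}\leq(1+\pi^2)(1+\mu)=:C_\mu .
\]
Comparing with a uniformly random phase, we obtain
\[
\tilde\rho\preceq C_\mu\sum_jq^jE_j\rho E_j\preceq C_\mu\,I_d\otimes q^{\hat N}w_{\hat N}.
\]
Let $Q$ be the output distribution of $(\Pi_y)$ on the state $I_d\otimes q^{\hat N}w_{\hat N}/(d\Lambda)$. It does not depend on $M$. Combining~\eqref{eq:norm} and~\eqref{eq:block}, and using $\pi^2(1+\pi^2)^2/4<300$,
\[
\KL(P\|Q)\leq2\ell\bar N+\ln(C_\mu d\Lambda)\leq2\ell\bar N+B\ln(1+\mu)-\frac12\ln\frac B{B_0}.
\]

\emph{Summing over blocks.}
For a final incomplete block of $r$ modes, we use the reference state $I_d\otimes q^{\hat N}/(d(1+\mu)^r)$. Monotonicity of quantum relative entropy then gives $\KL(P\|Q)\leq2\ell\bar N+r\ln(1+\mu)+\ln d$. The expected values of $\bar N$ over all blocks sum to at most $n\mu$. The theorem now follows from~\eqref{eq:g} and Lemma~\ref{lem:duality}, applied to the blocks with $X=M$ and $W$ constant. \qed

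\section{Comparison between bounds}\label{sec:comp}

The photon-counting receivers of~\cite{CGZ17} and the decoders of~\cite{RMG17}, with digitized readout, are $1$-local. So are the extensions left open in those papers, with ancillas that interact with many modes or with arbitrarily many rounds of feedback.
Theorem~\ref{thm:local} shows that none of them attains $g(\mu)$ at any power, which is the conclusion anticipated in both papers.
It goes beyond that setting by allowing arbitrary joint detectors of bounded size, a linear supply of non-classical ancillas, and arbitrary input states.
The last point matters because linear optics with feedforward becomes universal once it is given single photons~\cite{KLM01}, and a transmitter could try to send such resources through the channel. Theorem~\ref{thm:local} shows that every such strategy falls short of $g(\mu)$ by a constant.

Separate joint measurements on blocks of $k$ modes, with or without feedforward, are $(k,1)$-streaming. For them, \eqref{eq:rate} gives a gap of at least $(\ln k-O(1))/(2k)$, which complements the achievability results of~\cite{CGZ16}. Theorem~\ref{thm:stream} also allows a fixed $n$-mode passive interferometer in front of the receiver, since this commutes with the loss and can be moved to the transmitter.

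Both gaps must vanish as $\eta\to1$, by~\cite{YO93} and continuity, and as $k\to\infty$, by~\cite{GGL04}. We do not claim that either gap has the optimal size. In particular, the constant in Theorem~\ref{thm:local} comes from compactness, so it does not improve the numerical bounds of~\cite{CR19,CR20} for the DTP channel itself. Our results do not cover channels with thermal noise, or receivers that combine adaptive partial measurements of the whole block with a persistent quantum memory.

\end{document}
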